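\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\Var}{\operatorname{Var}}

\title{Limits of exact reconstruction and of verification of correctness\\ for triangle-free linear dynamic networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the presence of direct feedthroughs, linear dynamic networks with different topologies can generate the same power spectral density. Triangle-free networks have been proposed as a class in which the topology can be recovered and certified with no faithfulness assumption, but the available method sometimes returns only a flagged subgraph. We show that this limitation cannot be removed. The spectrum determines the topology among triangle-free networks with at most two parents per node, and it fails to do so with three parents. Two bipartite networks with the same spectrum can even have $\Theta(n^2)$ and $O(n\log n)$ edges. Our main theorem states that the solutions of any Boolean circuit can be realized as the complete list of triangle-free topologies compatible with one spectrum, using bounded degree and a linear number of nodes. Consequently, verifying that a topology is the only possible one is coNP-complete. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time method recovers the topology even when it is known to be unique.
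\end{abstract}

\section{Introduction}

When all the transfer functions of a linear dynamic network are strictly causal, its topology can be read from the one-step predictor of its outputs \cite{Gra69}. Direct feedthrough terms change the problem. Wiener filtering still gives information about the moral graph \cite{MS12}, and false positives can still be avoided \cite{DM17}, but different topologies may now generate the same Power Spectral Density (PSD). The usual remedy is faithfulness, which excludes cancellations among paths \cite{SGS00}. This is an assumption on the unknown parameters, and its quantitative versions are restrictive \cite{URBY13}.

Dimovska and Materassi \cite{DM20} asked instead which assumptions on the graph alone allow an exact reconstruction, and proposed the class of triangle-free networks. Their algorithm runs in polynomial time at bounded degree. It returns either the true skeleton with a certificate, or a subgraph of it with a flag. This leaves open whether the flag reflects a weakness of the algorithm or an actual obstruction.

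There are reasons to hope for a better algorithm. In a triangle-free network no edge can be cancelled in the inverse of the PSD \cite{DM20}. The triangle-faithfulness condition holds vacuously, and this condition makes violations of faithfulness detectable \cite{ZS08}; variants of it support uniformly consistent estimation \cite{SZ14} and the control of false positives \cite{JCES26}. In the familiar example of a cancellation along a cycle of length four, the competing graph contains a triangle \cite{RU13}. To our knowledge, no two triangle-free linear networks with the same PSD and different skeletons were known.

This article settles both the identifiability and the complexity of the problem.
\begin{itemize}
\item The PSD does not determine the skeleton of a triangle-free network, even with three parents per node (Theorem~\ref{thm:eight}). Three is the smallest number for which this happens, also in the presence of feedback (Theorem~\ref{thm:two}). The number of edges is not determined within any constant factor (Theorem~\ref{thm:dense}).
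\item The ambiguity can have an arbitrary logical structure. The solution set of every Boolean circuit is the set of triangle-free explanations of a single PSD (Theorem~\ref{thm:main}).
\item Under standard complexity assumptions, some identifiable skeletons have no short certificate, and identifiable skeletons cannot always be found efficiently. An efficient method without false positives cannot even guarantee a fixed fraction of their edges (Corollary~\ref{cor:hard}).
\end{itemize}
The networks in these negative results are static and acyclic, so the results apply to Gaussian directed graphical models as well.

The closest hardness results that we know concern other problems. Deciding whether an undirected graph is a moral graph is NP-complete \cite{VP93}, also at bounded degree \cite{LKA19}. Like those works, we analyze a network by removing its sinks one at a time, but their input is a pattern of zeros and ours is the exact PSD. Finding a Bayesian network with few parameters for a discrete distribution is NP-hard \cite{CHM04}, even if one is promised to exist \cite{BCGM24}. Those results do not address triangle-free networks or the uniqueness of a topology. For faithful acyclic models of bounded degree, by contrast, the PC algorithm finds the skeleton in polynomial time \cite{SGS00}.

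Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:counter} gives the counterexample and shows that its number of parents is optimal. Section~\ref{sec:main} proves the main theorem and its consequences. Section~\ref{sec:examples} contains examples with delays, and Section~\ref{sec:concl} concludes.

\section{Preliminary notions}\label{sec:prelim}

\subsection{Graph theory concepts}

If a directed graph has the edge $i\to j$, then $i$ is a \emph{parent} of $j$, $j$ is a \emph{child} of $i$, and the two nodes are \emph{adjacent}. The \emph{skeleton} is the undirected graph of the adjacent pairs. A directed graph is \emph{triangle-free} if it has no loop of length two and no three pairwise adjacent nodes; this is called unidirectional triangle-free in \cite{DM20}. A set of nodes is \emph{edgeless} if no two of its members are adjacent, and \emph{ancestral} if it contains the parents of all its members. In a \emph{topological order} of an acyclic graph, parents precede their children. The \emph{segment} ending at a node consists of that node and its predecessors in the order.

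\subsection{Generative class of networks}

A real-rational matrix is \emph{stable} if it is proper and has no pole in $|z|\ge1$. We write $A^*(z)=A(1/z)^T$. We use the models of \cite{MS12,DM20}, with the following well-posedness conditions.

\begin{dfn}[Linear Dynamic Influence Model]
A Linear Dynamic Influence Model (LDIM) is a system $y=H(z)y+e$ such that:
\begin{itemize}
\item $H$ has zero diagonal, and both $H$ and $(I-H)^{-1}$ are stable;
\item the PSD $\Phi_e$ is real-rational, diagonal, and finite and positive definite on the unit circle;
\item the direct feedthroughs form no algebraic loop, that is, the graph of $H(\infty)$ is acyclic.
\end{itemize}
Its graph has the edge $i\to j$ when $H_{ji}\ne0$. The LDIM is \emph{static} if $H$ and $\Phi_e$ are constant.
\end{dfn}

\begin{dfn}[Explanation and identifiability]
An \emph{explanation} of a PSD $\Phi$ is a triangle-free LDIM whose output has PSD $\Phi$. A triangle-free LDIM is \emph{identifiable} if all the explanations of its PSD have the same skeleton.
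\end{dfn}

Factor $\Phi_e=FF^*$, where $F$ is diagonal and stable with a stable inverse, and set $A=F^{-1}(I-H)$. Then $\Phi^{-1}=A^*A$. The first lemma is the classical uniqueness of the spectral factor.

\begin{lem}\label{lem:factor}
Let $W$ be stable with a stable inverse, and let $W^*W=\Phi^{-1}$. Every LDIM with output PSD $\Phi$ has $A=QW$ for a constant orthogonal matrix $Q$. In particular, if $\Phi$ is constant, then every such LDIM is static.
\end{lem}

\begin{proof}
The matrix $Q=AW^{-1}$ satisfies $Q^*=Q^{-1}$. The left side has no pole in $|z|\le1$. The right side has no pole in $|z|\ge1$ or at infinity. Hence $Q$ is constant. If $\Phi$ is constant, take $W$ constant. Then $A$ is constant, and so are its diagonal $F^{-1}$ and $H=I-FA$.
\end{proof}

The second lemma is the observation behind Lemma~1 of \cite{DM20}.

\begin{lem}\label{lem:entries}
Consider a triangle-free LDIM and two distinct nodes $i,j$. If $i\to j$, then $(\Phi^{-1})_{ji}=A_{jj}^*A_{ji}\neq0$. If $i$ and $j$ are not adjacent, then $(\Phi^{-1})_{ji}=\sum_kA_{kj}^*A_{ki}$, where $k$ ranges over their common children.
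\end{lem}

\begin{proof}
Expand $A^*A$. Adjacent nodes have no common child and are joined in only one direction.
\end{proof}

The output of a static LDIM is white, and its PSD is its covariance $\Sigma$. As an identity of quadratic forms,
\begin{equation}\label{eq:squares}
y^T\Sigma^{-1}y=\sum_v\frac{1}{\Var(e_v)}\Big(y_v-\sum_iH_{vi}y_i\Big)^2 .
\end{equation}
We will use two standard facts about static LDIMs (see for instance \cite{RU13}).
\begin{itemize}
\item[(S1)] In a topological order, $e_v$ is the residual of the linear regression of $y_v$ on its predecessors. Thus $\Sigma$ and the order determine the LDIM. A predecessor $i$ is a parent of $v$ exactly when the inverse covariance of the segment ending at $v$ has a nonzero $(i,v)$ entry.
\item[(S2)] The equations of an ancestral set form an LDIM for the covariance of that set.
\end{itemize}
By Lemma~\ref{lem:entries} and (S2), the explanations of a block diagonal covariance are the disjoint unions of explanations of its blocks.

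\subsection*{Reconstruction and Verification Problems}

\emph{Reconstruction:} given the PSD of a triangle-free LDIM, find its skeleton.\\
\emph{Verification:} given a triangle-free LDIM, decide whether it is identifiable.

\section{Counterexample for exact reconstruction of triangle-free networks}\label{sec:counter}

We begin with a network of seven nodes that can be run in two directions. Consider the following linear forms and weights.
\[
\begin{array}{ll@{\qquad\qquad}ll}
\ell_1=y_1, & c_1=1, & \ell'_7=y_7, & c'_7=1,\\
\ell_2=y_2, & c_2=1, & \ell'_6=y_6, & c'_6=1,\\
\ell_3=y_3-y_1+y_2, & c_3=2, & \ell'_5=y_5-y_7+y_6, & c'_5=2,\\
\ell_4=2y_4-y_1-2y_2, & c_4=1, & \ell'_4=2y_4-y_7-2y_6, & c'_4=1,\\
\ell_6=4y_6-y_3-3y_4, & c_6=1/3, & \ell'_2=4y_2-y_5-3y_4, & c'_2=1/3,\\
\ell_5=2y_5-2y_2+3y_6, & c_5=1/3, & \ell'_3=2y_3-2y_6+3y_2, & c'_3=1/3,\\
\ell_7=2y_7-y_4-y_5, & c_7=1, & \ell'_1=2y_1-y_4-y_3, & c'_1=1.
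\end{array}
\]
The right half is the image of the left half under the reflection $v\mapsto8-v$. Expanding the squares gives $\sum_vc_v\ell_v^2=y^TKy$, where
\begin{equation}\label{eq:K}
K=\frac13\begin{pmatrix}
12&0&-6&-6&0&0&0\\
0&25&6&-12&-4&-6&0\\
-6&6&7&3&0&-4&0\\
-6&-12&3&24&3&-12&-6\\
0&-4&0&3&7&6&-6\\
0&-6&-4&-12&6&25&0\\
0&0&0&-6&-6&0&12
\end{pmatrix}.
\end{equation}
This matrix is invariant under the reflection, so $\sum_vc'_v\ell_v'^2=y^TKy$ as well.

Let $\Gamma=K^{-1}$. We call a group of seven nodes with covariance $\Gamma$ a \emph{cell}. Take uncorrelated noises $\varepsilon_v$ of variance $1/c_v$, and solve each equation $\ell_v(y)=\varepsilon_v$ for $y_v$. This gives a static LDIM with covariance $\Gamma$, which we call the \emph{forward} state of the cell. The primed forms give the \emph{backward} state. The equations of both states are listed above in a topological order. Both states have the same ten adjacencies, each joining the two \emph{sides}
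\[
L=\{1,2,6,7\},\qquad R=\{3,4,5\}.
\]

Now drive the cell with an additional node $y_0$, by setting $(y_1,\dots,y_7)^T=\mu y_0+\xi$. Here $\xi$ has covariance $\Gamma$ and is uncorrelated with $y_0$. This one process satisfies both systems
\begin{equation}\label{eq:driven}
\ell_v(y)=\ell_v(\mu)\,y_0+\varepsilon_v
\qquad\text{and}\qquad
\ell'_v(y)=\ell'_v(\mu)\,y_0+\varepsilon'_v,
\end{equation}
with $\varepsilon_v=\ell_v(\xi)$ and $\varepsilon'_v=\ell'_v(\xi)$. The children of $y_0$ are the nodes whose form does not vanish at $\mu$. We will use three vectors $\mu$:
\[
w=(0,0,1,1,-1,1,0)^T,\quad \tilde w=(0,1,-1,1,1,0,0)^T,\quad u=(2,4,-2,5,-2,4,2)^T.
\]
Substitution gives Table~\ref{tab}.

\begin{table}[h]
\centering
\begin{tabular}{c|cc|cc}
 & \multicolumn{2}{c|}{forward} & \multicolumn{2}{c}{backward}\\
$\mu$ & $(\ell_1,\dots,\ell_7)(\mu)$ & children & $(\ell'_1,\dots,\ell'_7)(\mu)$ & children\\ \hline
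$w$ & $(0,0,1,2,1,0,0)$ & $R$ & $(-2,-2,0,0,0,1,0)$ & $\{1,2,6\}$\\
$\tilde w$ & $(0,1,0,0,0,-2,-2)$ & $\{2,6,7\}$ & $(0,0,1,2,1,0,0)$ & $R$\\
$u$ & $(2,4,0,0,0,3,1)$ & $L$ & $(1,3,0,0,0,4,2)$ & $L$
\end{tabular}
\caption{Children of a node that drives a cell through $\mu$. In every case they lie on one side.}\label{tab}
\end{table}

\begin{thm}\label{thm:eight}
There are two static bipartite LDIMs on eight nodes, with at most three parents per node, that have the same PSD and different skeletons. One node has three neighbors in each of them, and these two sets of neighbors are disjoint.
\end{thm}

\begin{proof}
Take $\mu=w$ in \eqref{eq:driven}, with $y_0$ white. Node $0$ is adjacent to $3,4,5$ in the first system and to $1,2,6$ in the second. The bipartitions are $(L\cup\{0\},R)$ and $(L,R\cup\{0\})$.
\end{proof}

The discrepancy can be extended to almost all the edges.

\begin{thm}\label{thm:dense}
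Let $d=2^t$ and $n=8d$. There are two static bipartite LDIMs on $n$ nodes with the same PSD, one with $3d^2+10d(t+1)$ edges and the other with $3d+10d(t+1)$ edges.
\end{thm}

\begin{proof}
Take $d$ uncorrelated cells and $d$ uncorrelated parentless nodes. Let each of the latter drive the first cell through $w$. Collect the $d$ copies of node $v$ in a vector $\mathbf y_v\in\mathbb R^d$. In either state, the noise in the vector equation for $\mathbf y_v$ has covariance proportional to the identity.

Let $O$ be the orthogonal matrix whose columns are the Haar basis of $\mathbb R^d$. Its first column is constant, and it has $d(t+1)$ nonzero entries. For $v\in R$, replace $\mathbf y_v$ by $O\mathbf y_v$ and multiply its equation by $O$. The noises remain uncorrelated, so the two states still give two LDIMs with a common PSD. Each of the ten edges of the cell becomes $d(t+1)$ edges. In the forward state, each driving node is a parent of all the $3d$ nodes on side $R$. In the backward state, it still has three children, all on side $L$.
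\end{proof}

Theorem~2.7 of an early arXiv version of \cite{RU13}, with the remarks preceding it, asserts that the true graph of a triangle-faithful Gaussian model has the minimum possible number of edges. Theorem~\ref{thm:dense} shows that this can fail by a factor of order $n/\log n$.

Next we show that three parents are needed in Theorem~\ref{thm:eight}, even if dynamics and feedback loops are allowed.

\begin{thm}\label{thm:two}
If two triangle-free LDIMs have the same PSD, and every node has at most two parents in each of them, then they have the same skeleton.
\end{thm}

\begin{proof}
Let $G$ and $G'$ be the two graphs; primes refer to the second LDIM. Let $D$ be the set of edges of $G$ whose ends are not adjacent in $G'$, and define $D'$ symmetrically. Suppose that $D\cup D'$ is not empty.

\emph{Step 1: counting.} By Lemma~\ref{lem:entries}, the ends $i,j$ of an edge of $D$ have a common child in $G'$. For every such child $k$, one of $i\to k$ and $j\to k$ is in $D'$, since $G$ has no triangle. The node $k$ has only two parents, so it determines the pair $\{i,j\}$. Hence $|D'|$ is at least the total number of these children, which is at least $|D|$. By symmetry, equality holds. Thus the ends of every edge of $D$ have exactly one common child in $G'$, and likewise for $D'$ and $G$.

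\emph{Step 2: static networks.} Let $\Sigma$ be the covariance and $P=\Sigma^{-1}$. Define the symmetric weight
\[
\omega(i,j)=|P_{ij}|\sqrt{\Sigma_{ii}\Sigma_{jj}-\Sigma_{ij}^2}=|P_{ij}|\sqrt{\Sigma_{ii}}\;\sigma_{j|i},
\]
where $\sigma_{j|i}^2$ is the residual variance of $y_j$ given $y_i$. Choose an edge of $D\cup D'$ of maximum weight, say in $D$. Let $k$ be the common child of its ends in $G'$, and name the ends $i,j$ so that $i\to k$ is in $D'$. Lemma~\ref{lem:entries} gives $|P_{ij}|=|H'_{kj}|\,|P_{ik}|$. Since $H'_{kj}$ is the coefficient of $y_j$ in the regression of $y_k$ on $y_i,y_j$, we have $H'_{kj}=\rho\,\sigma_{k|i}/\sigma_{j|i}$, where $\rho$ is the partial correlation of $y_j$ and $y_k$ given $y_i$. Therefore $\omega(i,j)=|\rho|\,\omega(i,k)<\omega(i,k)$, a contradiction.

\emph{Step 3: general networks.} By Lemma~\ref{lem:factor}, the two LDIMs share the matrices
\[
M(z)=A(\infty)^TA(z),\qquad \Omega=M(\infty)^{-1}.
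\]
Call the static LDIM with coefficients $H(\infty)$ and noise covariance $F(\infty)^2$ the instantaneous part. Both instantaneous parts have covariance $\Omega$, so they have the same skeleton by the static case.

Choose an edge $i\to j$ of $D\cup D'$ that maximizes $\nu(i,j)=\sqrt{\Omega_{jj}}\max_{|z|=1}|M_{ji}(z)|$, say in $D$. Let $k$ be the common child of $i$ and $j$ in $G'$. Expanding $M$ in each network, as in Lemma~\ref{lem:entries}, gives
\[
0\neq A_{jj}(\infty)A_{ji}=M_{ji}=A'_{kj}(\infty)A'_{ki},\qquad M_{ki}=A'_{kk}(\infty)A'_{ki}.
\]
Thus $j\to k$ is an instantaneous edge of $G'$, and so $j$ and $k$ are adjacent in $G$. Since $G$ has no triangle, $i\to k$ is in $D'$, and therefore this edge is not instantaneous. Hence $j$ is the only instantaneous parent of $k$ in $G'$, and $H'_{kj}(\infty)=\Omega_{kj}/\Omega_{jj}$. It follows that $M_{ji}=-(\Omega_{kj}/\Omega_{jj})M_{ki}$, so
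\[
\nu(i,j)=\frac{|\Omega_{kj}|}{\sqrt{\Omega_{jj}\Omega_{kk}}}\;\nu(i,k)<\nu(i,k).
\]
This is again a contradiction.
\end{proof}

\section{Main Results}\label{sec:main}

The state of a cell is a bit that the PSD does not reveal, and Table~\ref{tab} converts this bit into edges. We now interconnect cells so that the absence of triangles imposes prescribed constraints on their states. The main task is to exclude every explanation other than the intended ones. All the PSDs in this section are constant, so all the explanations are static by Lemma~\ref{lem:factor}.

\subsection{Explanations of cells and selectors}

\begin{lem}[Two states]\label{lem:cell}
The forward and backward states are the only explanations of $\Gamma$ in which $L$ and $R$ are edgeless.
\end{lem}

\begin{proof}
Take a topological order of such an explanation, and delete the nodes from last to first. Let $P$ be the inverse covariance of the remaining nodes, so that initially $P=K$. Deleting $v$ subtracts $P_{iv}P_{vj}/P_{vv}$ from $P_{ij}$. By (S1), $v$ can be deleted only if its entries with the other remaining nodes of its side are zero. Its deletion then changes only entries whose two indices are on the opposite side.

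The nonzero off-diagonal entries within a side are initially $P_{26}=-2$ and $P_{34}=P_{45}=1$. The first node deleted is therefore $1$ or $7$. By reflection we may assume that it is $7$, and we show that the state is forward. Now $P_{45}=0$, $P_{44}=7$ and $P_{55}=4/3$. The second node deleted is $1$ or $5$.

Suppose that it is $1$. Then $P_{34}=0$, $P_{33}=4/3$ and $P_{44}=6$. Neither $2$ nor $6$ can be deleted until $P_{26}$ has changed from $-2$ to $0$. Deleting $3,4,5$ subtracts $-2,\ 8/3,\ -2$ from this entry, respectively. The only subsets that work are $\{3\}$ and $\{5\}$. We are left with $\{2,3,4,6\}$ or its reflection.

Suppose that it is $5$. Then $P_{26}=0$, $P_{22}=7$ and $P_{66}=16/3$. Neither $3$ nor $4$ can be deleted until $P_{34}$ has changed from $1$ to $0$. Deleting $1,2,6$ subtracts $1,\ -8/7,\ 1$ from this entry, respectively. The only subsets that work are $\{1\}$ and $\{6\}$. We are left with $\{2,3,4,6\}$ or $\{1,2,3,4\}$.

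In each of these sets there are two nodes per side. The off-diagonal entry within each side is zero, and the four entries across the sides are nonzero. Deleting a node makes the entry of the opposite pair nonzero. Hence the other node of its side is deleted next, and this must return that entry to zero. In $\{2,3,4,6\}$, deleting $3,4$ leaves $P_{26}=-2/3$, and deleting $2,6$ leaves $P_{34}=1/7$. So this set and its reflection are impossible. In $\{1,2,3,4\}$, deleting $1,2$ leaves $P_{34}=1/7$. The nodes are thus deleted in the sequence $7,5,6,\{3,4\},\{1,2\}$, which gives the forward state by (S1).
\end{proof}

A \emph{selector} of size $k\in\{1,2,3\}$ consists of $k$ copies of the cell that share their node $6$, called the \emph{hub}. Its covariance $\Gamma_k$ is defined by
\[
y^T\Gamma_k^{-1}y=y_6^2+\sum_{j=1}^k\Big(y^{(j)T}Ky^{(j)}-y_6^2\Big),
\]
where $y^{(j)}$ lists the seven variables of copy $j$. Since $c'_6\ell_6'^2=y_6^2$, this covariance has $k+1$ evident explanations. In \emph{mode} $0$, the hub has no parents and all the copies are backward. In \emph{mode} $j\geq1$, copy $j$ is forward, including the hub, and the other nodes follow the backward equations. Mode $0$ shows that each copy has covariance $\Gamma$.

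\begin{lem}[Modes]\label{lem:selector}
These $k+1$ modes are the only explanations of $\Gamma_k$ in which both sides of every copy are edgeless.
\end{lem}

\begin{proof}
The entries of $\Gamma_k^{-1}$ between non-hub nodes of different copies are zero. By Lemma~\ref{lem:entries}, such nodes are not adjacent. They also cannot both be parents of the hub, since it would be their only common child and their entry would be nonzero. So some copy $j$ contains all the parents of the hub. This copy is ancestral, and it is forward or backward by (S2) and Lemma~\ref{lem:cell}.

Let $i\ne j$, and let $q_i$ be the sum of the terms of \eqref{eq:squares} that belong to the six non-hub nodes of copy $i$. These terms involve only copy $i$, and no other term involves those six variables. Hence $q_i=y^{(i)T}Ky^{(i)}-\tau y_6^2$ for some $\tau$. The determinant of this form is affine in $\tau$, positive at $\tau=0$, and zero at $\tau=1$. Since $q_i$ has rank at most six, $\tau=1$. Thus the six equations, together with a parentless hub of unit variance, explain $\Gamma$. By Lemma~\ref{lem:cell} they are the backward equations.
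\end{proof}

\subsection{Explanations of interconnections}

Let $y_V$ have covariance $\Sigma\succ0$, and let $S\subseteq V$ be nonempty. To \emph{guard} $S$ is to add two nodes $p,g$ with
\begin{equation}\label{eq:guard}
y_p=e_p,\qquad y_g=y_p+\sum_{s\in S}y_s+e_g .
\end{equation}
The new noises have unit variance and are uncorrelated with each other and with $y_V$.

\begin{lem}[Guards]\label{lem:guard}
The explanations of the extended covariance are exactly those obtained by adding \eqref{eq:guard} to an explanation of $\Sigma$ in which $S$ is edgeless.
\end{lem}

\begin{proof}
Such an addition creates no triangle, so it gives an explanation. Conversely, take an explanation of the extended covariance and a topological order. Let $T=S\cup\{p,g\}$. For any set of nodes containing $T$, the quadratic form of the inverse covariance is a form in the old variables plus
\[
y_p^2+\Big(y_g-y_p-\sum_{s\in S}y_s\Big)^2.
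\]
Its rows $p$ and $g$ therefore have support exactly $T$. In particular, all the neighbors of $p$ and $g$ lie in $T$, by Lemma~\ref{lem:entries}.

The regression of $y_g$ on $y_p$ and any set of old variables has coefficient $1$ on $y_p$. Hence the $(p,g)$ entry of the inverse covariance is nonzero for every segment containing both nodes. By (S1), $p$ and $g$ are adjacent.

Let $v$ be the last node of $T$. If $v\in S$, then $p$ and $g$ are both parents of $v$ by (S1), which gives a triangle.

If $v=p$, then its parents are $S\cup\{g\}$ and it has no children. So $g$ has no neighbor in $S$. Then $g$ has no parents, and its noise reaches only $y_g$ and $y_p$. This makes $y_g$ uncorrelated with $\sum_{s\in S}y_s$, whereas their covariance is $\Var(\sum_{s\in S}y_s)>0$.

Therefore $v=g$. By (S1) its equation is the one in \eqref{eq:guard}, and so $S\cup\{p\}$ is edgeless. The only neighbor of $p$ is its child $g$, and $g$ has no children. Thus $V$ is ancestral, and (S2) completes the proof.
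\end{proof}

The second operation \emph{attaches} a block $B$ of new nodes to $y_V$. Choose a covariance $\Gamma_B\succ0$, a set of \emph{inputs} $J\subseteq V$, and a vector $\mu_a\in\mathbb R^B$ for each $a\in J$. Give each input $a$ a new \emph{twin} node $\bar a$ of unit variance, and set
\begin{equation}\label{eq:attach}
y_B=\sum_{a\in J}\mu_a(y_a+y_{\bar a})+\xi .
\end{equation}
Here $\xi$ has covariance $\Gamma_B$, and $y_V$, $\xi$ and the individual twins are mutually uncorrelated. Every explanation $\xi=H_B\xi+e_B$ of $\Gamma_B$ gives the equations
\begin{equation}\label{eq:attached}
y_B=H_By_B+\sum_{a\in J}(I-H_B)\mu_a\,(y_a+y_{\bar a})+e_B .
\end{equation}

\begin{lem}[Attachment]\label{lem:attach}
Consider an explanation of the extended covariance in which no input is adjacent to its twin. It consists of an explanation of $\Sigma$, parentless twins, and the equations \eqref{eq:attached} for an explanation of $\Gamma_B$.
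\end{lem}

\begin{proof}
Fix a topological order, and put $\mu_{\bar a}=\mu_a$. We claim that every input or twin $v$ precedes all the nodes in the support of $\mu_v$.

Otherwise, let $v$ be the last input or twin for which this fails. Let $U$ be the segment ending at $v$, and let $S=U\cap B$. Then $(\mu_v)_S\ne0$, while $(\mu_a)_S=0$ for every input or twin $a\notin U$. In particular, the other member $v'$ of the pair containing $v$ lies in $U$. The inverse covariance of $y_U$ has the quadratic form
\[
q(y_{U\setminus B})+\xi_S^T\big((\Gamma_B)_{SS}\big)^{-1}\xi_S,
\qquad
\xi_S=y_S-\sum_{a}(\mu_a)_S\,y_a .
\]
Here $a$ ranges over the inputs and twins in $U$, and $q$ is the form of the inverse covariance of $y_{U\setminus B}$. One of $v,v'$ is a twin, which is uncorrelated with all the other nodes outside $B$. So $q$ has no $(v,v')$ term, and the $(v,v')$ entry is
\[
(\mu_v)_S^T\big((\Gamma_B)_{SS}\big)^{-1}(\mu_v)_S>0 .
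\]
By (S1), $v$ and $v'$ are adjacent. This contradiction proves the claim.

By the claim, for every $b\in B$ the difference $y_b-\xi_b$ is a combination of predecessors of $b$ outside $B$. Hence the span of any segment $U$ is the orthogonal sum of the spans of $y_{U\cap V}$, of the twins in $U$, and of $\xi_{U\cap B}$. The regression residuals in (S1) can thus be computed separately for $y_V$, for the twins and for $\xi$. This gives equations of the stated form. Their parts on $V$ and on $B$ are triangle-free because the whole network is.
\end{proof}

\subsection{Realization of an arbitrary circuit}

Circuits below are made of NOT gates and of AND gates with two arguments.

\begin{thm}\label{thm:main}
Let $f:\{0,1\}^m\to\{0,1\}$ be given by a circuit with $s$ gates. One can construct in polynomial time a rational matrix $\Sigma_f\succ0$ of dimension $O(m+s)$, and pairs of nodes $\pi_1,\dots,\pi_m$, with the following property. Associate with each explanation of $\Sigma_f$ the vector $x\in\{0,1\}^m$ such that
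\[
x_i=1\iff\pi_i\text{ is an edge of its skeleton}.
\]
This map is a bijection from the set of all explanations of $\Sigma_f$ onto $f^{-1}(1)$, and its inverse is computable in polynomial time.

All the explanations are static and acyclic. Their degrees and the condition number of $\Sigma_f$ are bounded by absolute constants. Their coefficients and noise variances belong to a fixed finite set of rational numbers.
\end{thm}

\begin{proof}
\emph{Step 1: constraints.} We express the circuit by constraints of the type ``exactly one of these variables is $1$'', as in one-in-three satisfiability \cite{Sch78}. By inserting pairs of NOT gates, we may assume that every input or gate feeds at most two gates; the size remains $O(m+s)$. Introduce a Boolean variable for each input and each gate, and constrain the output variable to be $1$. For a gate $b=\neg a$, impose $a+b=1$. For a gate $c=a\wedge b$, introduce five new variables and impose
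\[
a+a'=1,\quad b+b'=1,\quad c+\alpha+a'=1,\quad c+\beta+b'=1,\quad \alpha+\beta+\gamma=1 .
\]
These say that $\alpha=a-c$, $\beta=b-c$ and $\alpha+\beta\le1$. For each value of $(a,b)$ they have exactly one Boolean solution, and it has $c=a\wedge b$.

The solutions of the whole system thus correspond bijectively to $f^{-1}(1)$. There are $O(m+s)$ variables and constraints. Each constraint has at most three variables, all distinct, and each variable occurs in a bounded number of constraints.

\emph{Step 2: the network.} We define $\Sigma_f$ as the covariance produced by the following procedure.

\begin{framed}
\noindent\textbf{Construction of $\Sigma_f$} (unspecified entries of the vectors $\mu_a$ are zero)
\begin{enumerate}
\item Take uncorrelated nodes of unit variance: a node $r_C$ for each constraint $C$, and nodes $o_1,\dots,o_m$.
\item Attach a block made of one selector for each constraint $C$, with one copy for each variable of $C$. The covariance $\Gamma_B$ is block diagonal, with blocks $\Gamma_{|C|}$. The inputs are the nodes $r_C$. The vector of $r_C$ equals $w$ on every copy of its selector.
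\item Attach, with new twins, a block made of one cell for each variable. The covariance $\Gamma_B$ is block diagonal, with blocks $\Gamma$. The inputs and their vectors are as follows.
\begin{itemize}
\item On the cell of the $j$-th variable of $C$, the node $r_C$ has the vector $u$. On the same cell, nodes $3$ and $1$ of copy $j$ of the selector of $C$ have the vectors $w$ and $\tilde w$, respectively.
\item On the cell of the circuit input $x_i$, the node $o_i$ has the vector $w$.
\end{itemize}
\item Guard every pair formed by an input and its twin, each side of every cell and of every copy, and every pair formed by $r_C$ and the hub of its selector.
\end{enumerate}
\end{framed}
Let $\pi_i$ consist of $o_i$ and node $3$ of the cell of $x_i$.

\emph{Step 3: the candidates.} By repeated use of Lemma~\ref{lem:guard}, the explanations of $\Sigma_f$ correspond to the explanations of the covariance after stage~3 in which all the guarded sets are edgeless. Apply Lemma~\ref{lem:attach} to stage~3 and then to stage~2. The identity covariance of stage~1 has only the explanation without edges. By Lemmas~\ref{lem:cell} and~\ref{lem:selector}, every explanation therefore comes from a choice of a mode for each selector and a state for each cell, through \eqref{eq:attached}.

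Conversely, each such choice gives an acyclic LDIM with the covariance of stage~3. It remains to decide when this LDIM is triangle-free with all the guarded sets edgeless.

\emph{Step 4: the guarded sets.} The sides and the pairs of an input and its twin are always edgeless. By Table~\ref{tab}, $r_C$ is adjacent to its hub exactly in mode $0$. So the guards require precisely that each selector have one forward copy. Assume this from now on. The children of $r_C$ in its selector are then the nodes $3,4,5$ of the forward copy and the nodes $1,2$ of each backward copy.

\emph{Step 5: the triangles.} In an acyclic graph, a triangle is a node with two adjacent parents. The parents of a node of an attached block lie in that block, or are its inputs or their twins. Two parents in the block are not adjacent, because the block is bipartite. The children in the block of an input or a twin form an edgeless set, by Table~\ref{tab} and Step~4. A twin has no neighbors outside its block. Hence a triangle occurs exactly when two adjacent inputs of a block have a common child in it.

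The inputs of stage~2 are not adjacent to one another. For stage~3, consider copy $j$ of the selector of $C$, write $1_j$ and $3_j$ for its nodes $1$ and $3$, and consider the cell of its variable. Every adjacent pair of inputs is of one of the following three kinds, and Table~\ref{tab} gives its common children.
\begin{itemize}
\item The nodes $1_j$ and $3_j$ are always adjacent. Their vectors are $\tilde w$ and $w$, so they have no common child in either state of the cell.
\item The nodes $r_C$ and $3_j$ are adjacent exactly when the copy is forward. Their vectors are $u$ and $w$, so they have a common child exactly when the cell is backward.
\item The nodes $r_C$ and $1_j$ are adjacent exactly when the copy is backward. Their vectors are $u$ and $\tilde w$, so they have a common child exactly when the cell is forward.
\end{itemize}
Thus there is no triangle if and only if every copy has the same state as the cell of its variable. Read forward as $1$ and backward as $0$. By Step~4, the admissible choices are exactly the solutions of the constraints. By Table~\ref{tab}, $\pi_i$ is an edge exactly when $x_i=1$. This proves the bijection, and \eqref{eq:attached} gives its inverse explicitly.

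\emph{Step 6: the bounds.} Each variable and each constraint contributes a bounded number of nodes. Any choice of modes and states, admissible or not, together with the guard equations, gives an LDIM with covariance $\Sigma_f$. Its degrees and the lengths of its directed paths are bounded, and its parameters come from a fixed finite set of rational numbers. Hence $I-H$ and $(I-H)^{-1}=\sum_kH^k$ have bounded norms. So $\Sigma_f=(I-H)^{-1}\Phi_e(I-H)^{-T}$ has bounded condition number and is computable in polynomial time.
\end{proof}

\subsection{Consequences for reconstruction and verification}

In the following problems, PSDs are constant and rational, and LDIMs are static with rational parameters. We use the theorem of Valiant and Vazirani \cite{VV86} in this form: if a randomized polynomial-time algorithm finds, with probability at least $2/3$, the satisfying assignment of every circuit that has exactly one, then $\mathrm{NP}=\mathrm{RP}$.

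\begin{cor}\label{cor:hard}
There is an absolute constant $\Delta$ for which the following hold.
\begin{enumerate}
\item[(a)] Deciding whether a PSD has an explanation is NP-complete. Counting the skeletons of its explanations is \#P-hard.
\item[(b)] The Verification Problem is coNP-complete, even for networks of degree at most $\Delta$.
\item[(c)] Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm recovers from the PSD, with probability at least $2/3$, the skeleton of every identifiable triangle-free LDIM of degree at most $\Delta$.
\item[(d)] Fix $\epsilon>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm does the following for every identifiable triangle-free LDIM: given the PSD, it returns with probability at least $2/3$ a subgraph of the skeleton that has at least a fraction $\epsilon$ of its edges.
\end{enumerate}
\end{cor}

\begin{proof}
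Let $\Delta$ be the degree bound of Theorem~\ref{thm:main}. By Lemma~\ref{lem:factor} and (S1), an explanation of a constant PSD is specified by an order of the nodes, from which it can be computed and checked in polynomial time. This gives membership in NP for (a) and in coNP for (b).

(a) The number of skeletons of the explanations of $\Sigma_f$ is $|f^{-1}(1)|$.

(b) Given a circuit $g(x)$, let $f(t,x)=1$ when $(t,x)=(0,0)$, or when $t=1$ and $g(x)=1$. Construct the explanation of $\Sigma_f$ that corresponds to $(0,0)$. It is identifiable exactly when $g$ is unsatisfiable.

(c) If $f$ has exactly one satisfying assignment, then $\Sigma_f$ has exactly one explanation. This explanation is identifiable, and its skeleton reveals the assignment.

(d) Let $f$ have exactly one satisfying assignment $x$, and fix an index $i$. Extend the circuit with $N$ new inputs that are all required to equal $x_i$. In stage~1 of the construction, add $N$ further nodes. Use each of them as an input in stage~3, with the vector $w$ on the cells of all the $N$ new circuit inputs. These nodes are adjacent to no other input, so Steps~3--5 are unchanged and there is exactly one explanation.

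The added nodes and their twins have $6N^2$ edges into those cells. Each of these edges reveals $x_i$, since it ends on side $R$ if $x_i=1$ and on side $L$ otherwise. There are only $O(m+s+N)$ other edges. Take $N=\kappa(m+s)$, with the constant $\kappa$ so large that the other edges are less than a fraction $\epsilon$ of the total. Every successful output then reveals $x_i$. Repeating the algorithm and taking a majority for each $i$ finds $x$ with probability at least $2/3$.
\end{proof}

Part (b) rules out more than an efficient verification algorithm. Suppose that every identifiable network, and no other, had a certificate of polynomial length that could be checked in polynomial time. Then $\mathrm{NP}=\mathrm{coNP}$, however long the certificate took to find.

\section{Examples}\label{sec:examples}

The networks above are static. The two examples in this section show that the same phenomena occur when the ambiguous edges are strictly causal.

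\begin{example}
In Theorem~\ref{thm:eight}, delay the driving node, so that $(y_1,\dots,y_7)^T=z^{-1}wy_0+\xi$. Both systems in \eqref{eq:driven} remain valid with $z^{-1}y_0$ in place of $y_0$. The children of node $0$ are $\{3,4,5\}$ in one explanation and $\{1,2,6\}$ in the other. The one-step predictor links node $0$ to the support $\{3,4,5,6\}$ of $w$, which agrees with neither. Any method that never reports a false positive on triangle-free networks must return node $0$ as an isolated node.
\end{example}

\begin{example}
In the construction of $\Sigma_f$, multiply by $z^{-1}$ the sum in \eqref{eq:attach} and the terms $y_p+\sum_{s\in S}y_s$ in \eqref{eq:guard}. The process becomes $y=z^{-1}Ty+\eta$. Here $\eta$ is white with a block diagonal covariance $\Lambda$, whose blocks are the individual selectors, the individual cells and single nodes. The matrix $T$ is nilpotent and has zero diagonal blocks.

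Apply Lemma~\ref{lem:factor} with $W=\Lambda^{-1/2}(I-z^{-1}T)$. Every explanation has $A=A(\infty)(I-z^{-1}T)$. Its instantaneous part explains $\Lambda$, so $A(\infty)$ is block diagonal. Its equations are therefore \eqref{eq:guard} and \eqref{eq:attached} with the delays inserted. Each guarded set has a common child and must be edgeless. Lemmas~\ref{lem:cell} and~\ref{lem:selector} and Steps~4 and~5 then give the same bijection with $f^{-1}(1)$.

Hence the hardness statements of Corollary~\ref{cor:hard} also hold for networks whose direct feedthroughs are confined to disjoint groups of at most $19$ nodes, the number of nodes of the largest selector.
\end{example}

\section{Conclusions}\label{sec:concl}

The absence of triangles keeps every edge visible in the inverse of the PSD, but it does not allow the edges to be separated from the links between coparents. The skeleton is determined among triangle-free networks with at most two parents per node, and it is not determined when three are allowed. At a larger constant degree, the compatible skeletons can encode any Boolean circuit. A method for this class must therefore be allowed to abstain, as that of \cite{DM20} does. Under standard complexity assumptions, an efficient method must abstain even on some networks whose skeleton is uniquely determined.

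The negative results concern the worst case over the parameters. They rely on exact cancellations, which is the situation that guarantees without faithfulness are meant to cover. We have not optimized the constant $\Delta$, and we leave open the smallest number of parents for which reconstruction is hard.

\begin{thebibliography}{99}

\bibitem{BCGM24} A.~Bhattacharyya, D.~Choo, S.~Gayen and D.~Myrisiotis. Learnability of parameter-bounded Bayes nets. arXiv:2407.00927, 2024.

\bibitem{CHM04} D.~M. Chickering, D.~Heckerman and C.~Meek. Large-sample learning of Bayesian networks is NP-hard. \emph{Journal of Machine Learning Research}, 5:1287--1330, 2004.

\bibitem{DM17} M.~Dimovska and D.~Materassi. Granger-causality meets causal inference in graphical models: Learning networks via non-invasive observations. \emph{IEEE Conference on Decision and Control}, 2017.

\bibitem{DM20} M.~Dimovska and D.~Materassi. An algorithm for reconstruction of triangle-free linear dynamic networks with verification of correctness. arXiv:2003.02870, 2020.

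\bibitem{Gra69} C.~W.~J. Granger. Investigating causal relations by econometric models and cross-spectral methods. \emph{Econometrica}, 37:424--438, 1969.

\bibitem{JCES26} E.~Jahn, V.~Chandrasekaran, F.~Eberhardt and L.~Schulman. Causal discovery with false positive error control. arXiv:2611.25376, 2026.

\bibitem{LKA19} Y.~Li, K.~Korb and L.~Allison. The complexity of morality: Checking Markov blanket consistency with DAGs via morality. Preprint, 2019.

\bibitem{MS12} D.~Materassi and M.~V. Salapaka. On the problem of reconstructing an unknown topology via locality properties of the Wiener filter. \emph{IEEE Transactions on Automatic Control}, 57:1765--1777, 2012.

\bibitem{RU13} G.~Raskutti and C.~Uhler. Learning directed acyclic graphs based on sparsest permutations. arXiv:1307.0366, 2013.

\bibitem{Sch78} T.~J. Schaefer. The complexity of satisfiability problems. \emph{ACM Symposium on Theory of Computing}, 216--226, 1978.

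\bibitem{SGS00} P.~Spirtes, C.~Glymour and R.~Scheines. \emph{Causation, Prediction, and Search}. MIT Press, second edition, 2000.

\bibitem{SZ14} P.~Spirtes and J.~Zhang. A uniformly consistent estimator of causal effects under the $k$-triangle-faithfulness assumption. \emph{Statistical Science}, 29:662--678, 2014.

\bibitem{URBY13} C.~Uhler, G.~Raskutti, P.~B\"uhlmann and B.~Yu. Geometry of the faithfulness assumption in causal inference. \emph{Annals of Statistics}, 41:436--463, 2013.

\bibitem{VV86} L.~G. Valiant and V.~V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theoretical Computer Science}, 47:85--93, 1986.

\bibitem{VP93} T.~Verma and J.~Pearl. Deciding morality of graphs is NP-complete. \emph{Conference on Uncertainty in Artificial Intelligence}, 391--399, 1993.

\bibitem{ZS08} J.~Zhang and P.~Spirtes. Detection of unfaithfulness and robust causal inference. \emph{Minds and Machines}, 18:239--271, 2008.

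\end{thebibliography}

\end{document}
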